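# ON THE NUMBER OF STATES NEEDED TO REPRESENT THE LOCAL MARKOV PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every undirected graph there are random variables whose conditional independences are exactly those of its local Markov property. We examine how many values these variables must take. For all sufficiently large $n$, the worst case over graphs with $n$ vertices is the least $q$ with $\binom q2\ge n-3$. Over graphs of minimum degree at least $\delta\ge1$ it is $n^{2/(\delta+3)}$, up to absolute constant factors. A bounded number of values suffices for a hereditary class of graphs if and only if the class omits the disjoint union of some star and an edge.

MARKOV RANDOM FIELDS, LOCAL MARKOV PROPERTY, PROBABILISTIC REPRESENTATIONS, STATE SPACES

**1. Introduction.** Without positivity, the local Markov property is weaker than the global one. Matúš (1992) showed that the two agree exactly for the graphs with no induced pair of disjoint edges. He also gave, for every graph $G$, a single distribution whose conditional independences form precisely the local Markov structure $\mathcal K_l(G)$. It superposes independent examples. A variable with $k$ neighbours takes at least $2^k$ values in it, and the resulting bound for $n$ vertices is $2^{O(n^3)}$.

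For the global Markov structure two values per variable are enough [see Peña (2009)]. Some other structures have no binary representation [Niepert, Van Gucht and Gyssens (2010); for four variables see Šimeček (2027)]. For $\mathcal K_l(G)$ we know of no earlier lower bound growing with $n$, and of no smaller general construction.

This note determines how far the representation of Matúš can be compressed. For large $n$ we find the worst case exactly; it is about $\sqrt{2n}$ values and is attained by a tree. For every lower bound on the degrees we find it up to absolute constant factors. The obstruction is an induced star together with a disjoint edge, and its smallest instance is the subgraph excluded by Matúš. The constants in the upper bounds, and the threshold for $n$, are very large and have not been optimized.

Three known ideas are used. Conditional independence ties together probabilities along connected parts of the support [Gács and Körner (1973), Fink (2011), Rauh and Ay (2011)]. Generic parameters remove accidental independences [Meek (1995), Peña (2009)]. Copying a symbol inside a clique makes it recoverable from the neighbours, as in storage codes [Mazumdar (2015)].

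**2. Combinatorial preliminaries.** Let $G=(N,E)$ be a finite simple graph and $\partial i$ the set of neighbours of $i$. Unions are often written by juxtaposition, and $[r]=\{1,\dots,r\}$. Two edges are *distant* if they are disjoint and no edge joins them. An edge is *essential* if it is distant from some edge.

For $d\ge1$ let $F_d$ be the disjoint union of the star $K_{1,d}$ and an edge. Let $d(G)$ be the largest $d$ such that $F_d$ is an induced subgraph of $G$, or $0$ if there is none. Put

$$\tau(d)=\min\Big\{q\ge1;\ \binom q2\ge d\Big\}=\Big\lceil \tfrac12+\sqrt{2d+\tfrac14}\,\Big\rceil .$$

In the rest of this section $G$ has no isolated vertices. Vertices of degree one are called *leaves*, except that in a component consisting of one edge only one end is called a leaf. The neighbours of leaves are *hubs*, and $t_v$ is the number of leaves at a hub $v$.

Among the vertices that are neither leaves nor hubs, choose vertex-disjoint edges and triangles covering as many vertices as possible, and call them *blocks*. Let $S$ consist of the hubs and the vertices of the blocks. Let $W$ consist of the vertices outside $S$ that are not leaves. A vertex of $S$ is *exposed* if it has a neighbour in $W$. For $v\in S$ put

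$$W_v=\{w\in W;\ vw\text{ is an essential edge}\},\qquad d_v=\max_{w\in W_v}|\{u\in W_v;\ \partial u\subset\partial w\}|,$$

with $d_v=0$ if $W_v$ is empty. Inclusions need not be strict.

LEMMA 1. (i) Every vertex of $W$ has at least two neighbours, all in $S$.

(ii) A block contains at most one exposed vertex.

(iii) $d_v\le d(G)$ for all $v\in S$. If $v$ is a hub whose leaf edges are essential, then $t_v+d_v\le d(G)$.

PROOF. A vertex of degree one is a leaf or a hub, and an edge inside $W$ could be added to the blocks. This gives (i).

A triangle with a neighbour in $W$ could be replaced by two disjoint edges. An edge with both ends exposed could be replaced by two disjoint edges or by a triangle. Each replacement covers more vertices, whence (ii).

Let $w$ attain the maximum defining $d_v$, and let $f$ be distant from $vw$. The vertices $u\in W_v$ with $\partial u\subset\partial w$, together with the leaves at $v$, are pairwise nonadjacent neighbours of $v$. None lies in $f$ or has a neighbour in $f$. This proves (iii) when $W_v\neq\emptyset$. Otherwise use the leaves alone and an edge distant from a leaf edge. Q.E.D.

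Fix integers $\kappa,L\ge1$ such that every vertex of $W$ has degree greater than $\kappa$. The choice $\kappa=1$ is always possible. Put

$$r_v=\Big\lceil\sqrt{d_v/L^{\kappa}}\,\Big\rceil .$$

The elements of $[r_v]^2$ are called *cells* and are ordered lexicographically. We shall give each $w\in W_v$ a *pattern* $\pi_{vw}:\partial w-v\to[L]$ and a cell $\gamma_{vw}$. For $u,w\in W_v$ write $u\preceq_v w$ if $\partial u\subset\partial w$ and $\pi_{vu}$ is the restriction of $\pi_{vw}$.

LEMMA 2. The patterns and cells can be chosen so that, for all $v\in S$ and $w\in W_v$,

(i) if $u\preceq_v w$ and $u\ne w$, then $\gamma_{vu}\ne\gamma_{vw}$;

(ii) every cell preceding $\gamma_{vw}$ equals $\gamma_{vu}$ for some $u\preceq_v w$.

PROOF. Fix $v$ and treat $W_v$ in order of nondecreasing degree. If the pattern of $w$ is uniformly random, the expected number of earlier vertices $u$ with $u\preceq_v w$ is at most $(d_v-1)/L^\kappa<r_v^2$. Choose a pattern with fewer than $r_v^2$ such vertices, and give $w$ the first cell that none of them uses.

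This ensures (ii), and also (i) for earlier $u$. If $u\preceq_v w$ and $u$ is later, then $\partial u=\partial w$. Hence $w\preceq_v u$, and $u$ avoids the cell of $w$. Q.E.D.

We say that a set-valued map $A$ *splits* $a,b$ if $A(a)\cap A(b)=\emptyset$.

LEMMA 3. Let a set $Z$ of $q$ elements be partitioned into classes, one of which is $\{0,1\}$. Let $t\ge1$ be at most the number of two-element subsets of $Z$ that meet two classes. Then there are integers $p_h\le q-1$ and maps $A_h$ from $Z$ to the nonempty subsets of $\{0,\dots,p_h\}$, $h\in[t]$, such that

(i) $a,b$ lie in different classes if and only if some $A_h$ splits them;

(ii) each $A_h$ splits a pair that no other of the maps splits;

(iii) $\{0,1\}\subset A_h(0)\cap A_h(1)$ for every $h$.

If $t\ge2$ one can take $p_1=2$.

PROOF. The pairs meeting two classes form a complete multipartite graph. If such a graph has at least two edges, choose an edge and a vertex $z$ outside it. The edges at $z$ form a star, and deleting $z$ leaves a complete multipartite graph with an edge. Repeating this step, we partition the pairs into $t$ complete multipartite graphs $H_1,\dots,H_t$, each with an edge. For $t\ge 2$ we may assume that $H_1$ is a star.

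Let $p_h$ be the number of parts of $H_h$. It is at most the number of classes, so $p_h\le q-1$. The elements $0$ and $1$ do not lie in different parts, so we can number the parts in such a way that no part except the first contains either of them. Put $A_h(a)=\{0,1\}$ on the first part, $A_h(a)=\{g\}$ on the part $g\ge2$, and $A_h(a)=\{0,\dots,p_h\}$ outside $H_h$. Then $A_h$ splits exactly the edges of $H_h$. Q.E.D.

**3. Supports and conditional independence.** All random variables take finitely many values. For a system $\xi=(\xi_i)_{i\in N}$ let $[\xi]$ be the set of the statements $(ij|K)$, with $i\neq j$ and $K\subset N-ij$, such that $\xi_i$ and $\xi_j$ are independent given $\xi_K$. Put

$$\mathcal K_l(G)=\{(ij|K);\ \partial i\subset K\text{ or }\partial j\subset K\}.$$

The system is *locally Markov* if, for every $i$, the law of $\xi_i$ given all the other variables depends only on $\xi_{\partial i}$. This is equivalent to $\mathcal K_l(G)\subset[\xi]$ [Matúš (1992), Section 4]. If equality holds, $\xi$ is a *p-representation* of $\mathcal K_l(G)$.

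DEFINITION. The number $s(G)$ is the least $q$ such that $\mathcal K_l(G)$ has a p-representation in which every variable takes at most $q$ values.

Let $\Omega$ be a finite nonempty set of configurations $x=(x_i)_{i\in N}$. For $x\in\Omega$ let $\Omega_i(x)$ be the set of values that can replace $x_i$ without leaving $\Omega$. We call $\Omega$ *local* if $\Omega_i(x)$ depends only on $x_{\partial i}$, for every $i$. The support of a locally Markov system is local. So is any set defined by conditions each of which involves only the two ends of an edge.

The next lemma is the source of all our lower bounds.

LEMMA 4. Let $\xi$ be locally Markov with support $\Omega$. Let $vw$ and $v'w'$ be distant edges and $K=N-vwv'w'$. If $(vv'|K)\notin[\xi]$, as is the case in every p-representation of $\mathcal K_l(G)$, then there are $x,x'\in\Omega$ with

$$x_K=x'_K,\qquad \Omega_w(x)\cap\Omega_w(x')=\emptyset,\qquad \Omega_{w'}(x)\cap\Omega_{w'}(x')=\emptyset .$$

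PROOF. Fix a value of $\xi_K$ given which $\xi_v$ and $\xi_{v'}$ are dependent. Write the conditional law as a matrix, with rows indexed by the values of $(\xi_v,\xi_w)$ and columns by those of $(\xi_{v'},\xi_{w'})$. Omit zero rows and columns. The rank is at least two.

By the local Markov property at $v$ and at $w$, two rows whose indices differ in one coordinate are proportional. With $x_K$ fixed, $\Omega_w(x)$ is a function $A(x_v)$ of $x_v$. If $(a,b)$ and $(a',b')$ are rows and $z\in A(a)\cap A(a')$, then $(a,z)$ and $(a',z)$ are rows too, and all four are proportional. Thus nonproportional rows have disjoint sets $\Omega_w$. The same holds for columns and $\Omega_{w'}$.

Take a nonsingular $2\times2$ submatrix. One of its diagonals has two positive entries, and these give $x$ and $x'$. Q.E.D.

For the upper bounds we need a sufficient condition. A *move* changes one coordinate and stays in $\Omega$. The classes of configurations connected by moves are the *phases* of $\Omega$. We say that $x,x'$ *differ on* $D$ if $D=\{i;\ x_i\ne x'_i\}$. A vertex $v$ is *locked* for $x,x'$ if it never takes the value $x'_v$ in the phase of $x$, and never takes the value $x_v$ in the phase of $x'$.

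LEMMA 5. A local set $\Omega$ is the support of a p-representation of $\mathcal K_l(G)$ provided that

(a) for any edges $e,f$ that are not distant [$e=f$ is allowed], two elements of $\Omega$ differ on $e\cup f$;

(b) for any distant edges $e,f$, some $x,x'\in\Omega$ differ on $e\cup f$, and each of $e,f$ has an end that is locked for $x,x'$.

PROOF. Take an indeterminate $\theta_P$ for each phase $P$, and an indeterminate $\psi_e(z)$ for each edge $e$ and each pair $z$ of values of its ends. If $x$ lies in the phase $P$, put

$$m(x)=\theta_P\prod_{e\in E}\psi_e(x_e).$$

For positive values of the indeterminates, let $\xi$ have law proportional to $m$ on $\Omega$. Moves preserve the factor $\theta_P$ and $\Omega$ is local, so $\xi$ is locally Markov.

Let $(ij|K)\notin\mathcal K_l(G)$. Then there are edges $e\ni i$ and $f\ni j$ disjoint from $K$. Take $x,x'$ from (a) or (b). Let $M(a,b)$ be the sum of $m(y)$ over $y\in\Omega$ with $y_i=a$, $y_j=b$ and $y_K=x_K$. If $(ij|K)\in[\xi]$, then the polynomial

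$$M(x_i,x_j)\,M(x'_i,x'_j)-M(x'_i,x_j)\,M(x_i,x'_j)$$

vanishes at the chosen values. We show that it is not the zero polynomial.

Otherwise $m(x)m(x')=m(y)m(y')$ for some $y,y'\in\Omega$ with $y_i=x'_i$ and $y_j=x_j$. Comparing the factors $\psi$, we see that on each edge $y$ agrees with $x$ or with $x'$. Hence $y=x'$ on $e$ and $y=x$ on $f$. This is impossible if $e$ and $f$ meet or are joined by an edge. If they are distant, the locked vertices show that $y$ lies neither in the phase of $x$ nor in that of $x'$. This contradicts the equality of the factors $\theta$.

It remains to choose positive values at which none of these finitely many polynomials vanishes. Q.E.D.

Condition (a) holds whenever $\Omega$ contains a *cube*, that is, a product of two-element sets.

As a first application, let $\Omega$ consist of the zero configuration and, for each edge $e$, the configuration with the symbol $e$ at both ends of $e$ and $0$ elsewhere. Every coordinate is a function of its neighbours, so $\Omega$ is local and has no moves. Lemma 5 gives $s(G)\le\Delta+1$, where $\Delta$ is the maximum degree.

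**4. A construction.** To go below the degree, we let each *pair* of values at a vertex serve a different edge. The leaves of a hub may use almost all of its pairs. An essential edge $vw$ with $w\in W$ is switched on by signals from the other neighbours of $w$, so that many such edges can share one pair.

LEMMA 6. Let $G$ have no isolated vertices, and let $\kappa,L$ be as in Section 2. Let $q$ be an integer such that

$$q\ \ge\ 345L^2+120\sqrt{d(G)/L^\kappa},\tag{1}$$

and such that, for every hub $v$ whose leaf edges are essential,

$$\binom q2\ \ge\ t_v+64\,d_v/L^\kappa+127L^4 .\tag{2}$$

Then $s(G)\le q$.

PROOF. Fix patterns and cells as in Lemma 2.

*States.* A *signal* is a pair $(\nu,\lambda)\in[4]\times[L]$, and $\nu$ is its *colour*. A *sign* is a set of at most two signals. There are $\sigma=8L^2+2L+1\le11L^2$ signs. Each $v\in S$ has a set of *states*, partitioned into the following classes:

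- the *free* class $\{0,1\}$;
- the *link* class $\{+,-\}$;
- a singleton class for each sign if $v$ is exposed, and only for the empty sign if it is not;
- if $r_v>0$, one *board* of each colour, whose $2r_v$ states are called the rows $1,\dots,r_v$ and the columns $1,\dots,r_v$.

So far there are at most $z=4+\sigma+8\max_v r_v$ states, and (1) gives $15z\le q$. At each hub add further singleton classes until there are exactly $q$ states.

The value of a hub is its state. The value of a vertex in a block is its state together with a record of one class for each other vertex of the block. An unexposed vertex of a block has five states and three classes. By Lemma 1(ii), a vertex in a block therefore has at most $15z\le q$ values. The vertices of $W$ take values in $\{0,\dots,4\}$.

*Leaves.* We give each leaf $h$ at a hub $v$ at most $q$ values, and a map $A_h$ from the states of $v$ to nonempty sets of these values, such that

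(L1) two states lie in different classes if and only if some leaf at $v$ splits them;

(L2) $|A_h(0)\cap A_h(1)|\ge2$;

(L3) if $vh$ is essential, there are states $a,b$ split by $h$ and by no other leaf, such that $a$ is not a sign and $b$ is not on a board.

If $t_v=1$, or if the leaf edges at $v$ are not essential, use at every leaf the map of Lemma 3 with $t=1$. When $t_v=1$, the states $0$ and $+$ satisfy (L3).

Otherwise form a coarser partition by merging all signs into one class and all boards into another. The number of pairs inside its classes is at most

$$2+\binom\sigma2+\binom{8r_v}2\ \le\ 127L^4+64\,d_v/L^\kappa ,$$

because $r_v^2\le 2d_v/L^\kappa+2$. By (2), Lemma 3 applies to the coarser partition with $t=t_v$. Give the first leaf two more coordinates, a sign and a colour. The sign must equal the state of $v$ if that state is a sign. The colour must equal the colour of the board if the state is on a board. In all other cases these coordinates are unrestricted. This leaf has $12\sigma\le q$ values.

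The new coordinates split exactly the pairs that lie in different classes but in one merged class. This gives (L1) and (L2). A pair from Lemma 3(ii) contains at most one sign and at most one board state, so it can be ordered as in (L3).

*The set $\Omega$.* Say that $v\in S$ *activates* $w\in W_v$ if the state of $v$ is on a board, of colour $\nu$ say, and the state of every $u\in\partial w-v$ is a sign containing $(\nu,\pi_{vw}(u))$. Activation depends only on the classes of the states, and a vertex is activated by at most one neighbour. Let $\Omega$ be defined by five conditions.

(C1) In every block the recorded classes are the true ones.

(C2) $x_h\in A_h(x_v)$ for every leaf $h$ with hub $v$.

(C3) Adjacent vertices whose states both lie in the link class have the same state.

(C4) If $w\in W$ is not activated, then $x_w\in\{0,1\}$. If $v$ activates $w$ and $\gamma_{vw}=(\alpha,\beta)$, then $x_w$ obeys the table below.

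| state of $v$ | row $\alpha$ | another row | column $\beta$ | another column |
|---|---|---|---|---|
| values allowed at $w$ | $\{2\}$ | $\{3,4\}$ | $\{3\}$ | $\{2,4\}$ |

(C5) If $v$ activates at least one vertex and its state is row $\alpha$, then every cell $(\alpha',\beta')$ with $\alpha'<\alpha$ equals $\gamma_{vu}$ for some $u$ activated by $v$.

By the table, an activated vertex with cell $(\alpha,\beta)$ splits row $\alpha$ from the other rows, column $\beta$ from the other columns, and row $\alpha$ from column $\beta$. It splits no other pair.

*Locality.* The value of a leaf enters only (C2), and that of a vertex of $W$ enters only (C4). So locality is clear at these vertices.

Let $v\in S$. By (C1), or by (C2) and (L1), the values on $\partial v$ determine the class of $v$ and any records held by $v$. In particular, no move changes a class. Hence classes and activations are constant on phases.

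If the class of $v$ is a singleton, nothing more is needed. If it is the free or the link class, no neighbour of $v$ is activated, and only (C2) and (C3) restrict the state within the class. If it is a board, no neighbour of $v$ can be activated by another vertex. The vertices activated by $v$ are then exactly its neighbours in $W$ with values in $\{2,3,4\}$. So the restrictions (C2), (C4) and (C5) on the state of $v$ can be read from $x_{\partial v}$. Thus $\Omega$ is local.

*Condition (a).* Keep all vertices of $S$ in the free class and all vertices of $W$ in $\{0,1\}$. By (L2), $\Omega$ contains a cube.

*Condition (b).* Let $e,f$ be distant. Each of them is of one of three kinds, and we prescribe states in $x$ and $x'$ accordingly.

- For a *leaf edge* $vh$, give $v$ the state $a$ in $x$ and the state $b$ in $x'$, as in (L3).
- For a *link edge*, one with both ends in $S$, give both ends the state $+$ in $x$ and $-$ in $x'$.
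- For a *board edge* $vw$, one with $w\in W_v$, choose a colour $\nu$ and let $\gamma_{vw}=(\alpha,\beta)$. On the board of colour $\nu$, give $v$ row $\alpha$ in $x$ and column $\beta$ in $x'$. Send the signal $(\nu,\pi_{vw}(u))$ to each $u\in\partial w-v$.

Two board edges get different colours. A board edge paired with a leaf edge gets a colour occurring in neither $a$ nor $b$. This is possible because $a$ involves at most one colour and $b$ at most two.

The recipients of signals are exposed, and they lie outside $e\cup f$ since the edges are distant. Every vertex of $S$ outside $e\cup f$ gets as its state, in both configurations, the set of signals sent to it. Condition (C3) holds. The classes in $x$ and $x'$ differ only at hubs of leaf edges, so the records required by (C1) are the same in both.

We now find the activations. Let $vw$ be a board edge of colour $\nu$. The only signals of that colour present are those sent to $\partial w-v$. So in both configurations $v$ activates exactly the vertices $u\preceq_v w$, and Lemma 2(ii) gives (C5) at $v$.

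The hub of a leaf edge can be on a board only in $x$. In $x$ no hub of a leaf edge shows a sign, so every signal present comes from a board edge and has a colour different from that of the hub's board. Since vertices of $W$ have at least two neighbours, the hub activates nothing. No other vertex is on a board.

Give the value $0$ to all vertices of $W$ that are not activated. For a board edge $vw$ put $x_w=2$ and $x'_w=3$. By Lemma 2(i), no other vertex activated by $v$ splits row $\alpha$ from column $\beta$, so each can take the same value in $x$ and $x'$. By (L1) and (L3), each leaf outside $e\cup f$ can also take the same value in both. A leaf in $e\cup f$ takes allowed values, which necessarily differ. We have obtained $x,x'\in\Omega$ differing on $e\cup f$.

*Locked ends.* The hub of a leaf edge is locked, because its classes in $x$ and $x'$ differ. The ends of a link edge stay in the link class throughout both phases, and by (C3) neither can move.

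Let $vw$ be a board edge with cell $(\alpha,\beta)$. Throughout both phases $v$ activates the same vertices; call their cells *covered*. All cells up to and including $(\alpha,\beta)$ are covered. The state of $v$ cannot move between two states split by an activated vertex.

If every cell $(\alpha,\beta')$ is covered, then row $\alpha$ is split from every other state of the board. So no move enters or leaves it. Otherwise (C5) excludes all rows after $\alpha$. Column $\beta$ is split from the other columns, and the covered cells $(\alpha',\beta)$, $\alpha'\le\alpha$, split it from all remaining rows. So no move enters or leaves column $\beta$. In either case $v$ is locked, and Lemma 5 applies. Q.E.D.

**5. The number of states.** We begin with the obstruction itself.

PROPOSITION 1. $s(F_d)=\tau(d)$ for every $d\ge1$.

PROOF. Let $v$ be the centre of the star, $w_1,\dots,w_d$ its neighbours and $v'w'$ the remaining edge. In a p-representation, $\Omega_{w_h}(x)$ is a function $A_h(x_v)$ of $x_v$. Lemma 4, applied to $vw_h$ and $v'w'$, gives $x,x'$ such that $A_h$ splits $x_v,x'_v$. For $g\ne h$ the map $A_g$ does not split this pair, because $x$ and $x'$ agree at $w_g$. We obtain $d$ different pairs of values of $\xi_v$. Hence $s(F_d)\ge\tau(d)$.

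Conversely, let $q=\tau(d)$. Give $v$ a value in $\{0,\dots,q-1\}$, and let $v'$ and $w'$ carry the same bit, so that neither can move.

If $d=\binom q2$, index the neighbours of $v$ by the pairs $a<b$ of its values. The neighbour $ab$ carries a bit, which must be $0$ if $x_v=a$ and $1$ if $x_v=b$, and is otherwise unrestricted. Then $v$ cannot move. If $x_v=a$ and $x'_v=b$, the neighbour $ab$ differs in $x$ and $x'$, while every other neighbour can be made to agree or to differ. Lemma 5 applies.

If $d<\binom q2$, partition the values of $v$ into $\{0,1\}$ and singletons. Require $x_{w_h}\in A_h(x_v)$, with the maps of Lemma 3. Part (iii) of that lemma gives (a), and parts (i) and (ii) give (b). Q.E.D.

PROPOSITION 2. There is an absolute constant $c$ such that $s(G)\le\tau(d(G)+c)$ for every graph $G$.

PROOF. Isolated vertices can be given constant variables and ignored. Take $\kappa=1$ and $L=30000$. Choose an integer $c\ge127L^4$ with $\tau(c)\ge690L^2$, and put $q=\tau(d(G)+c)$. Since $d(G)\le q^2/2$, each term on the right of (1) is at most $q/2$. By Lemma 1(iii), the right side of (2) is at most $d(G)+c$. So Lemma 6 applies. Q.E.D.

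COROLLARY. The maximum of $s$ over the induced subgraphs of $G$ lies between $\tau(d(G))$ and $\tau(d(G)+c)$. These bounds differ by at most one when $d(G)$ is sufficiently large. On a class of graphs closed under induced subgraphs, $s$ is bounded if and only if the class omits some $F_d$.

PROPOSITION 3. For all sufficiently large $n$, the maximum of $s(G)$ over graphs with $n$ vertices equals $\tau(n-3)$. It is attained by $F_{n-3}$ and also by a tree.

PROOF. The graph $F_{n-3}$ is covered by Proposition 1. Let $T_n$ be the path $v,u,v',w'$ with $n-4$ leaves attached to $v$. As in Proposition 1, in any p-representation these leaves split at least $n-4$ pairs of values of $\xi_v$. If they split every pair, $\xi_v$ would be a function of them. Then $(vu|N-vu)$ would hold, although it is not in $\mathcal K_l(T_n)$. So there are at least $n-3$ pairs, and $s(T_n)\ge\tau(n-3)$.

Now let $G$ have $n$ vertices, put $q=\tau(n-3)$ and discard the isolated vertices. Take $\kappa=1$ and $L=30000$. Since $d(G)\le n-3\le q^2/2$, condition (1) holds for large $n$. If (2) holds as well, we are done.

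Suppose that (2) fails at a hub $v$. By Lemma 1(iii), $d_v\le n-3-t_v$, so

$$n-3<t_v+\tfrac12(n-3-t_v)+127L^4 .$$

Thus $n-t_v$ is bounded by an absolute constant. If $t_v=n-3$, then $G=F_{n-3}$ and Proposition 1 applies. So assume $t_v\le\binom q2-1$.

Give $v$ a set of $q$ values, partitioned into $\{0,1\}$ and singletons, and constrain its leaves by the maps of Lemma 3. Let $E_0$ consist of all edges except the leaf edges at $v$. Let $G'$ be obtained by deleting $v$ and its leaves; it has no isolated vertices. Each vertex $u$ of $G'$ carries a set $R_u\subset E_0$ and a bit $b_u$. We impose two conditions.

- If $uu'$ is an edge of $G'$, then $R_u=R_{u'}$. If moreover $uu'\in R_u$, then $b_u=b_{u'}$.
- If $uv\in R_u$ and $x_v\in\{0,1\}$, then $b_u=x_v$.

The size of $E_0$ is bounded, so $u$ has at most $q$ values when $n$ is large. All conditions are on edges, so the resulting set is local. The sets $R_u$ and the class of $v$ are constant on phases. Taking every $R_u$ empty gives a cube.

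For distant edges $e,f$, let every $R_u$ equal $R=\{e,f\}\cap E_0$. Give the ends of the edges of $R$ the bit $0$ in $x$ and $1$ in $x'$, where the bit of $v$ means $x_v$. Set all other bits in $G'$ to $0$. If $e$ or $f$ is a leaf edge at $v$, give $v$ the pair of values from Lemma 3(ii). If $v\notin e\cup f$, give it the value $0$.

By Lemma 3, the leaves at $v$ can be filled in so that $x,x'$ differ on $e\cup f$. The ends of an edge of $R$ cannot move, and for a leaf edge at $v$ the classes of $x_v$ and $x'_v$ differ. Lemma 5 gives $s(G)\le q$. Q.E.D.

Excluding vertices of small degree lowers the exponent, but no fixed lower bound on the degrees makes $s$ bounded.

PROPOSITION 4. There is an absolute constant $c'$ such that every graph with $n$ vertices and minimum degree at least $\delta\ge1$ satisfies

$$s(G)\le c'\,(d(G)+1)^{2/(\delta+3)}\le c'\,n^{2/(\delta+3)}.$$

For all integers $n>\delta\ge1$, some such graph has $s(G)\ge\frac12\,n^{2/(\delta+3)}$.

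PROOF. For $\delta=1$ the upper bound follows from Proposition 2. For $\delta\ge2$ there are no hubs, so (2) is void. Put $D=(d(G)+1)^{2/(\delta+3)}$, $\kappa=\delta-1$ and $L=\lceil\sqrt D\,\rceil$. Then $L^2\le4D$ and $d(G)/L^\kappa\le D^2$. Hence (1) holds with $q=\lceil1500D\rceil$.

We turn to the lower bound. If $n\le3\delta$, then $n^{2/(\delta+3)}\le4$, and the complete graph needs at least two values. Let $n>3\delta$. Take vertices $v,v'$, a set $U$ of $\delta-1$ vertices, and sets $T,T'$ dividing the remaining vertices as evenly as possible. Join every vertex of $T$ to all of $Uv$, and every vertex of $T'$ to all of $Uv'$. With $t=\min(|T|,|T'|)$ we have $t\ge\delta$ and $n\le2t+\delta+2\le5t$. In particular, the minimum degree is $\delta$.

Consider a p-representation with at most $q$ values per variable. For $(w,w')\in T\times T'$ take $x,x'$ from Lemma 4 and form the triple

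$$\big(x_U,\ \{x_v,x'_v\},\ \{x_{v'},x'_{v'}\}\big).$$

Its last two entries are two-element sets. For $u\in T$ the set $\Omega_u(x)$ depends only on $(x_U,x_v)$. The vertex $w$ is the only $u\in T$ for which the sets belonging to $(x_U,x_v)$ and $(x_U,x'_v)$ are disjoint, because $x$ and $x'$ agree on $T-w$. So the triple determines $w$, and in the same way $w'$. Therefore

$$t^2\le q^{\delta-1}\binom q2^2\le \tfrac14\,q^{\delta+3},$$

and $q\ge(2n/5)^{2/(\delta+3)}\ge\frac12n^{2/(\delta+3)}$. Q.E.D.

**6. Remarks.** The lower bound shows that a small state space restores part of the global Markov property. In $F_d$ the $d$ statements $(vv'|N-vw_hv'w')$ belong to the global structure and not to the local one. The example in Proposition 1 of Matúš (1992) violates any chosen one of them with binary variables. By our proof of Proposition 1, a finite-valued locally Markov system in which $\xi_v$ takes $q$ values violates at most $\binom q2$ of them, however many values the other variables take.

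Of the three Markov structures, only the local one needs a growing number of values. The global case was recalled in the introduction. The pairwise structure $\mathcal K_p(G)=\{(ij|N-ij);\ ij\notin E\}$ has a binary p-representation whenever $n\ge21$.

To see this, follow Matúš (1992) in taking the family of all edges and all three-element subsets of $N$. For each member $D$ choose two binary words differing on $D$, so that words from different pairs are at Hamming distance at least three. A greedy choice succeeds, since

$$4\binom{n+1}3\Big(1+n+\binom n2\Big)<2^n\qquad(n\ge21).$$

For a nonedge $ij$, no two of these words agree outside $ij$. So every distribution on them is pairwise Markov. If $(ij|K)\notin\mathcal K_p(G)$, some member satisfies $ij\subset D\subset N-K$. Give each word its own indeterminate weight. In the polynomial from the proof of Lemma 5, the product of the weights of the two words for $D$ does not cancel. Generic weights therefore give a p-representation.

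Finally, the constant $c$ in Proposition 2 cannot be dropped, even for large $d(G)$. The tree $T_n$ has $d(T_n)=n-4$ and $s(T_n)\ge\tau(n-3)$, which exceeds $\tau(n-4)$ whenever $n-4=\binom q2$. We have not determined the least possible $c$, nor whether the formula of Proposition 3 holds for small $n$.
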